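\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\sY}{\mathsf{Y}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Hk}{{\mathcal{H}_k}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Car}{\mathrm{Car}}

\title{Equivalence of Weak Topologies on Stochastic Kernels:\\
A Short Proof by Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Saldi and Y\"uksel showed that the weak kernel mean embedding topology, the
Borkar (or $w^*$) topology and the Young narrow topology agree on stochastic
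kernels into a locally compact Borel space, when the reproducing kernel is
bounded and continuous and its Hilbert space is a dense subspace of $C_0$.
(i) We give a short, self-contained proof. An expected cost is norm continuous
in the embedded stochastic kernel by dominated convergence, and since it is
affine, it is also weakly continuous. The cost function is never approximated,
so the argument covers every integrably bounded Carath\'eodory cost.
(ii) For a bounded continuous reproducing kernel on any separable metrizable
space, the same proof shows that the weak kernel mean embedding and Young narrow
topologies agree if and only if convergence of probability measures in maximum
mean discrepancy implies their weak convergence.
\end{abstract}

\section{Three Weak Topologies on Stochastic Kernels}

Let $(\sY,\mathcal{Y},\mu)$ be a probability space, let $\sU$ be a separable
metrizable space, and let $\cP(\sU)$ be the set of Borel probability measures on
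$\sU$. We study the convex set of stochastic kernels
\[
\Gamma \triangleq \bigl\{\gamma:\sY\to\cP(\sU) \;:\;
y\mapsto\gamma(y)(D) \text{ is measurable for each Borel } D\subset\sU \bigr\}.
\]
In stochastic control, $\gamma\in\Gamma$ is a randomized policy, and a cost
function $f$ assigns to it the expected cost
\[
J_f(\gamma)\triangleq\int_{\sY}\int_{\sU} f(y,u)\,\gamma(y)(du)\,\mu(dy).
\]
A class of functions $f$ \emph{generates} a topology on $\Gamma$, namely the
coarsest one under which all the corresponding $J_f$ are continuous. A small
class makes convergence easy to verify, while a large class makes it useful. It
is therefore of interest to know when two classes generate the same topology.

\subsection{Summary of Main Results}

We are concerned with the following three topologies.

\smallskip
\noindent{\bf The Young Narrow Topology.} Here $f(y,\cdot)$ is bounded and
continuous. This topology originates in \cite{Young}; see
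\cite[Theorem 2.2]{Balder88} for equivalent descriptions.

\smallskip
\noindent{\bf The $w^*$ or Borkar Topology.} Here $f(y,\cdot)$ also vanishes at
infinity. Borkar \cite{Borkar} introduced this topology for Markov controls, and
Y\"uksel \cite{Yuksel} studied its equivalence with the Young narrow topology.

\smallskip
\noindent{\bf The Weak Kernel Mean Embedding Topology.} Here $f(y,\cdot)$ lies
in the reproducing kernel Hilbert space (RKHS) $\Hk$ of a kernel $k$ on $\sU$.
This topology is due to Saldi and Y\"uksel, as is the following result
\cite[Theorems 1.1 and 3.10]{SY}. Its formal statement is
Theorem~\ref{equivalence}.

\begin{theorem}\label{equivalence0}
Suppose that $\sU$ is locally compact, $k$ is bounded and continuous, and $\Hk$
is a dense subspace of $C_0(\sU)$. Then the three topologies coincide on
$\Gamma$.
\end{theorem}

Our contribution is a proof in two steps. Embed $\Gamma$ in the Hilbert space
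$L_2(\mu,\Hk)$. First, $J_f$ is continuous for the norm, by dominated
convergence. Second, $J_f$ is affine, so its sublevel sets are convex, and a
point at positive distance from a convex set can be separated from it by a
hyperplane. The normal vector of this hyperplane is an $\Hk$-valued test
function, which is what the theorem asks for. Without local compactness, the
same two steps determine which bounded continuous kernels $k$ yield the Young
narrow topology (Theorem~\ref{general}).

\smallskip
\noindent{\bf Relation with Earlier Proofs.} The proof in \cite{SY}
characterizes each of the three topologies through the measures
$\int_E\gamma(y)(\cdot)\,\mu(dy)$, $E\in\mathcal{Y}$, by approximating test
functions with simple functions. It then normalizes these measures and invokes
\cite[Lemma 5]{SBSM}, which identifies four modes of convergence on $\cP(\sU)$.
Carath\'eodory functions with values in $C_b(\sU)$ need not be limits of simple
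functions (Remark~\ref{sine}), so a further argument is needed to reach them.
The usual one, familiar from the theory of Young measures (cf.\ \cite{Hung}),
multiplies $f$ by a cutoff, proves that the product is strongly measurable, and
estimates the remainder along the convergent sequence.

Our proof needs neither the three characterizations nor this further argument,
because it leaves $f$ unchanged. From \cite[Lemma 5]{SBSM} it needs only one
elementary implication, whose standard proof we include as Lemma~\ref{scalar}.

The tools themselves are classical. The second step is the Hilbert space case of
Mazur's theorem \cite{Mazur}, and combining it with almost everywhere
convergence is a standard way to prove weak lower semicontinuity in the calculus
of variations. This combination also appears in
\cite[Lemma 3.3 and Theorem 3.11]{SY}, where it is used to locate the closures
of certain sets of kernels. The closest earlier idea is Balder's
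$K$-convergence \cite{Balder00}, which transfers results from probability
measures to Young measures through almost everywhere convergent Ces\`aro means
and rests on Koml\'os' theorem. Our observation is that, for
Theorem~\ref{equivalence0}, one projection in $L_2(\mu,\Hk)$ accomplishes this
transfer, with no compactness or tightness argument on $\Gamma$.

\subsection{Notation and Conventions}

The spaces $C_b(\sU)$ and, for locally compact $\sU$, $C_0(\sU)$ consist of the
real continuous functions that are bounded and that vanish at infinity,
respectively. Both carry the supremum norm $\|\cdot\|$. We write
$\langle\nu,\varphi\rangle\triangleq\int\varphi\,d\nu$, and say that
$\nu_n\to\nu$ weakly if
$\langle\nu_n,\varphi\rangle\to\langle\nu,\varphi\rangle$ for all
$\varphi\in C_b(\sU)$. A function $f$ on $\sY\times\sU$ is identified with the
map $y\mapsto f(y)\triangleq f(y,\cdot)$. Throughout, $1\le p<\infty$.

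\section{Test Functions and Kernel Mean Embeddings}

This section contains the definitions needed to state the theorem. Let
$k:\sU\times\sU\to\R$ be a bounded, continuous, positive semi-definite kernel,
and put $M\triangleq\sup_u\sqrt{k(u,u)}$. The reproducing property gives
$\|h\|\le M\|h\|_{\Hk}$. Since the functions $k(\cdot,u)$ span a dense subspace
of $\Hk$, it follows that $\Hk\subset C_b(\sU)$. Moreover, $\Hk$ is separable,
because $\sU$ is separable and $u\mapsto k(\cdot,u)\in\Hk$ is continuous. The
remaining hypotheses of \cite{SY} are as follows.

\begin{assumption}\label{as}
The space $\sU$ is locally compact, $k(\cdot,u)\in C_0(\sU)$ for every $u$ (so
that $\Hk\subset C_0(\sU)$), and $\Hk$ is dense in $C_0(\sU)$.
\end{assumption}

For a Banach space $\mathsf{B}$, the Bochner space $L_p(\mu,\mathsf{B})$
consists of the almost everywhere limits $f$ of simple functions
$\sY\to\mathsf{B}$ that satisfy $\int\|f(y)\|_{\mathsf{B}}^p\,\mu(dy)<\infty$.
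Let $\Car_p$ be the set of jointly measurable $f:\sY\times\sU\to\R$ with
$f(y)\in C_b(\sU)$ for all $y$ and $\int\|f(y)\|^p\,\mu(dy)<\infty$. The
functional $J_f$ is finite and affine for every $f\in\Car_1$. Up to modification
on $\mu$-null sets,
\begin{equation}\label{chain}
L_p(\mu,\Hk)\subset L_p(\mu,C_0(\sU))\subset L_p(\mu,C_b(\sU))
\subset\Car_p\subset\Car_1,
\end{equation}
where the second class is omitted if Assumption~\ref{as} is not in force.

\begin{definition}\label{topologies}
On $\Gamma$, the \emph{weak kernel mean embedding topology} is generated by
$L_p(\mu,\Hk)$, the \emph{$w^*$-topology} by $L_p(\mu,C_0(\sU))$, and the
\emph{Young narrow topology} by $L_p(\mu,C_b(\sU))$ or by $\Car_p$. Our results
hold for both versions of the last definition.
\end{definition}

The mean embedding $I_\nu=\int k(\cdot,u)\,\nu(du)$ of $\nu\in\cP(\sU)$ is the
element of $\Hk$ determined by
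\[
\langle I_\nu,h\rangle_{\Hk}=\langle\nu,h\rangle,\qquad h\in\Hk.
\]
It is affine in $\nu$ and has norm at most $M$. The quantity
$\|I_\nu-I_{\nu'}\|_{\Hk}$ is the maximum mean discrepancy. For
$\gamma\in\Gamma$, put $(I\gamma)(y)\triangleq I_{\gamma(y)}$. In an orthonormal
basis $\{e_j\}$ of $\Hk$ we have
$(I\gamma)(y)=\sum_j\langle\gamma(y),e_j\rangle\,e_j$, so $I\gamma$ is
measurable. Thus $I$ maps $\Gamma$ affinely into the ball of radius $M$ of the
Hilbert space $L_2(\mu,\Hk)$. We denote the norm and inner product of this space
by $\|\cdot\|_2$ and $\langle\langle\cdot,\cdot\rangle\rangle$. By construction,
\begin{equation}\label{pairing}
J_g(\gamma)=\langle\langle I\gamma,g\rangle\rangle,\qquad g\in L_2(\mu,\Hk).
\end{equation}

\section{Comparison of the Topologies}

\subsection{The Equivalence Theorem}

We first record the one fact about probability measures that we use.

\begin{lemma}\label{scalar}
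Under Assumption~\ref{as}, for every sequence $\{\nu_n\}$ and every $\nu$ in
$\cP(\sU)$,
\begin{equation}\label{mmd}
\|I_{\nu_n}-I_\nu\|_{\Hk}\to0
\quad\Longrightarrow\quad \nu_n\to\nu\ \text{weakly}.
\end{equation}
\end{lemma}

\begin{proof}
We have $\langle\nu_n,h\rangle\to\langle\nu,h\rangle$ for $h\in\Hk$, and hence
for $h\in C_0(\sU)$ by uniform approximation. As $\sU$ is locally compact and
second countable, there are $\chi_m\in C_0(\sU)$ with $0\le\chi_m\uparrow1$. For
$0\le\varphi\in C_b(\sU)$,
\[
\liminf_n\,\langle\nu_n,\varphi\rangle
\ge\sup_m\lim_n\,\langle\nu_n,\chi_m\varphi\rangle
=\sup_m\,\langle\nu,\chi_m\varphi\rangle=\langle\nu,\varphi\rangle.
\]
For arbitrary $\varphi\in C_b(\sU)$, apply this to $\|\varphi\|\pm\varphi$ and
use that all the measures have mass one.
\end{proof}

We now prove the main result.

\begin{theorem}\label{equivalence}
Under Assumption~\ref{as}, all the classes in \eqref{chain}, for all
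$1\le p<\infty$, generate the same topology on $\Gamma$. In particular, for a
sequence or net $\{\gamma_\lambda\}$ in $\Gamma$ and $\gamma\in\Gamma$, the
following are equivalent:
\begin{itemize}
\item[(i)] $\gamma_\lambda\to\gamma$ in the weak kernel mean embedding topology.
\item[(ii)] $\gamma_\lambda\to\gamma$ in the $w^*$-topology.
\item[(iii)] $\gamma_\lambda\to\gamma$ in the Young narrow topology.
\end{itemize}
\end{theorem}

\begin{proof}
By \eqref{chain}, it suffices to show that $J_f$ is continuous in the weak
kernel mean embedding topology for each $f\in\Car_1$. Since $f$ may be replaced
by $-f$, we need only show that each nonempty set
$C=\{\sigma\in\Gamma:J_f(\sigma)\le c\}$, $c\in\R$, is closed in that topology.
Fix $\gamma\in\Gamma\setminus C$.

\smallskip
\emph{Step 1: The distance
$d\triangleq\inf_{\sigma\in C}\|I\gamma-I\sigma\|_2$ is positive.}
Otherwise, there are $\sigma_n\in C$ with
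\[
\int_{\sY}\sum_n\|I_{\gamma(y)}-I_{\sigma_n(y)}\|_{\Hk}^2\,\mu(dy)
=\sum_n\|I\gamma-I\sigma_n\|_2^2<\infty.
\]
For almost every $y$ the series under the integral converges, so \eqref{mmd}
gives $\langle\sigma_n(y),f(y)\rangle\to\langle\gamma(y),f(y)\rangle$. These
functions of $y$ are dominated by $\|f(y)\|$. Hence
$J_f(\gamma)=\lim_nJ_f(\sigma_n)\le c$, which contradicts $\gamma\notin C$.

\smallskip
\emph{Step 2: A test function in $L_p(\mu,\Hk)$ separates $\gamma$ from $C$.}
Since $J_f$ and $I$ are affine, the closure $K$ of
$\{I\gamma-I\sigma:\sigma\in C\}$ in $L_2(\mu,\Hk)$ is convex. Let $g$ be its
element of least norm, so that $\|g\|_2=d$. For $v\in K$, the function
$t\mapsto\|g+t(v-g)\|_2^2$ on $[0,1]$ is smallest at $0$, which gives
$\langle\langle v,g\rangle\rangle\ge d^2$. As $K$ is bounded, the truncation
$g'\triangleq g\,1_{\{\|g(\cdot)\|_{\Hk}\le m\}}\in L_p(\mu,\Hk)$ satisfies
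$\langle\langle v,g'\rangle\rangle\ge d^2/2$ for all $v\in K$ once $m$ is large.
By \eqref{pairing}, the set
\[
\bigl\{\sigma\in\Gamma: J_{g'}(\gamma)-J_{g'}(\sigma)<d^2/2\bigr\}
\]
is then disjoint from $C$. It contains $\gamma$ and is open in the weak kernel
mean embedding topology. Hence $C$ is closed.
\end{proof}

As in \cite{SY}, the limit $\gamma$ must be a stochastic kernel. This enters in
the last line of the proof of Lemma~\ref{scalar}, and it cannot be dropped: on
$\sU=\R$, the constant kernels $\gamma_n(y)=\delta_n$ converge to the zero
kernel against $L_p(\mu,C_0(\R))$, but not against $f\equiv1$.

\begin{remark}\label{sine}
The inclusion $L_p(\mu,C_b(\sU))\subset\Car_p$ can be strict. Take $\sY=(0,1]$
with Lebesgue measure, $\sU=\R$, and $f(y,u)=\sin(yu)$. For $y\ne y'$, the
average of $(f(y)-f(y'))^2$ over $[0,T]$ tends to $1$ as $T\to\infty$, so
$\|f(y)-f(y')\|\ge1$. The image of every set of full measure is therefore
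nonseparable, and $f$ is not an almost everywhere limit of simple
$C_b(\R)$-valued functions. Step~1 is unaffected, since it uses $f(y)$ for one
$y$ at a time.
\end{remark}

\subsection{Equivalence without Local Compactness}

Steps 1 and 2 use Assumption~\ref{as} only through \eqref{mmd}. This property is
also necessary.

\begin{theorem}\label{general}
Let $k$ be a bounded, continuous, positive semi-definite kernel on a separable
metrizable space $\sU$, and let $1\le p<\infty$. The weak kernel mean embedding
and Young narrow topologies coincide on $\Gamma$ if and only if \eqref{mmd}
holds for every sequence $\{\nu_n\}$ and every $\nu$ in $\cP(\sU)$.
\end{theorem}

\begin{proof}
If \eqref{mmd} holds, the proof of Theorem~\ref{equivalence} applies unchanged.
Conversely, suppose that the topologies coincide and that
$\|I_{\nu_n}-I_\nu\|_{\Hk}\to0$. The constant kernels $\gamma_n\equiv\nu_n$ and
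$\gamma\equiv\nu$ satisfy
\[
|J_g(\gamma_n)-J_g(\gamma)|
\le\|I_{\nu_n}-I_\nu\|_{\Hk}\int_{\sY}\|g(y)\|_{\Hk}\,\mu(dy)\to0,
\qquad g\in L_p(\mu,\Hk).
\]
Hence $\gamma_n\to\gamma$ in the Young narrow topology. Testing with
$f(y,u)=\varphi(u)$, $\varphi\in C_b(\sU)$, shows that $\nu_n\to\nu$ weakly.
\end{proof}

Kernels that metrize weak convergence on separable metric spaces were
constructed by Guilbart \cite{Guilbart}; see the account in
\cite[Section 1.1]{SBSM}.

\section{Conclusion}

The norm of $L_2(\mu,\Hk)$ induces on $\Gamma$ the strong kernel mean embedding
topology of \cite{SY}, which is in general strictly finer than the weak one
\cite[Theorem 4.1]{SY}. By Step~2, the two nevertheless have the same closed
convex sets. Continuity of an expected cost can therefore be checked in the
strong topology, where under \eqref{mmd} it follows from dominated convergence.
This is all that the equivalence theorem requires.

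\end{document}
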